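# A Short Proof for Online Resource Allocation with Non-Stationary Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the best-of-both-worlds theorem of Zhang, Qin and Chou (2024) for online resource allocation with unknown click-through rates. The theorem gives regret $\tilde O(\sqrt{n|\Theta|T})$ under stationary arrivals, and a constant competitive ratio, up to the same additive term, under non-stationary arrivals. We derive both guarantees from one sample-path inequality, using no outside result except the Azuma–Hoeffding inequality. The argument also lowers the multiplicative coefficient from more than $2.58$ to $2$. The printed algorithm needs corrections to its removal rule and to its two switching conditions. We prove the theorem with these corrections and show by example that it fails if any one is omitted. Finally, we show that a small variant attains the competitive ratio $1-1/e$.

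## 1 Introduction

A platform that sells limited inventory online must learn what its customers will buy while the mix of customers changes. A linear program (LP) guides the allocation well when arrivals are stable, and inventory balancing protects revenue when they are not. The Unified Learning-while-Earning (ULwE) algorithm of Zhang, Qin and Chou (2024), henceforth ZQC, starts with the first method and switches to the second when a consistency check fails.

ZQC analyze the two methods separately and then join the bounds. We show that a single account of the algorithm's optimistic revenue, kept over the whole horizon, is enough.

Section 1.1 describes our results and Section 1.2 discusses earlier work. Section 2 gives the model, and Section 3 gives the algorithm and its guarantees. Section 4 explains why the corrections are needed, and Section 5 concludes. The complete proof of the main theorem is in Appendices A–C.

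### 1.1 Basic Setup and Contributions

#### 1.1.1 Basic setup

There are $n$ resources, $L$ customer types and $T$ periods. Resource $i$ has revenue $r_i$, capacity $c_i$, and an unknown parameter $\theta_i^*$ in a finite set $\Theta$. Only the total arrival rate of each type is known. Write $\mathrm{ALG}$ for the revenue of the algorithm, and $\mathrm{OPT}$ for the best expected revenue of a policy that knows $\theta^*$.

With $c_{\min}=\min_i c_i$, Theorem 3.1 of ZQC asserts that

$$
\mathrm{OPT}\le\left(1+\frac{(1+c_{\min})(1-e^{-1/c_{\min}})}{1-1/e}\right)\mathbb E[\mathrm{ALG}]+\tilde O\big(\sqrt{n|\Theta|T}\big), \tag{$*$}
$$

and that the coefficient can be replaced by $1$ under stationary arrivals.

#### 1.1.2 Main Contributions

**One Argument for Both Guarantees.** The argument of ZQC is the only earlier one we know. It uses:

- a separate regret analysis for each protocol;
- a Freedman-type inequality with a variance computation;
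- an auxiliary bandit problem and the primal-dual theorem of Cheung et al. (2022);
- a comparison with a run restarted at full inventory.

We need none of these. We define one high-probability event, and the rest of the proof is deterministic. It gives $(*)$ with coefficient $2$, with no dependence on $L$ and no large-capacity assumption.

**Corrections to the Algorithm.** The theorem is false for ULwE exactly as printed, because the removal rule can discard the true parameter. The two switching tolerances also need to change. We keep the two selection protocols and the statistics that the algorithm monitors, and we list every change in Section 3.1.

**The Ratio $1-1/e$.** The introduction of ZQC restates $(*)$ as a competitive ratio of $1-1/e$, but for large capacities $(*)$ gives only $(e-1)/(2e-1)\approx0.39$. We obtain $1-1/e$ with one more switching condition and a restart of the penalty. The proof of the main theorem does not use this extension.

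### 1.2 Literature Review

**Contextual Bandits with Knapsacks.** Badanidiyuru et al. (2014) study contextual bandits under resource constraints. Agrawal and Devanur (2014) analyze the policy that solves an optimistic LP in every period. Bubeck and Slivkins (2012) run a stochastic bandit algorithm until a consistency check fails, and they argue deterministically on a high-probability event. We follow the same plan. Our union bound over sign vectors is the usual way to control an $\ell_1$ deviation (see Weissman et al., 2003).

**Online Resource Allocation.** The exponential penalty and its $1-1/e$ analysis come from Mehta et al. (2007) and Buchbinder et al. (2007). Golrezaei et al. (2014) treat random purchases and general penalties. Our factor $2$ comes from the classical charging argument for greedy allocation (see Lehmann et al., 2006). Under other information models, Balseiro et al. (2023) obtain simultaneous stochastic and adversarial guarantees, Choo et al. (2024) test a forecast and switch when it fails, and Feng et al. (2026) learn non-stationary arrivals from one sample.

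The closest works are ZQC and Cheung et al. (2022), who combine inventory balancing with learning. The model and the algorithm are due to ZQC. So are two ideas that we keep: grouping periods by their optimistic parameter, and showing that stationary arrivals cause no switch.

## 2 Model

We scale revenues so that $r_i\in[0,1]$. Without this scaling, all additive terms are multiplied by $\max_i r_i$. The capacity $c_i$ is a positive integer number of units.

In period $t$ a customer of type $J^t\in[L]$ arrives. The algorithm sees $J^t$ and either offers a resource $I^t\in[n]$ or rejects the customer ($I^t=0$). It then observes the purchase indicator $a^t\in\{0,1\}$, which is $0$ after a rejection. Set

$$
N_i^t=\sum_{l\le t}\mathbf 1\{I^l=i\}\,a^l,\qquad \mathrm{ALG}=\sum_i r_i\min\{N_i^T,c_i\}.
$$

Resource $i$ is *in stock* in period $t$ if $N_i^{t-1}<c_i$. As in the analyses of ZQC and Cheung et al., offering a sold-out resource produces a response but no revenue.

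We write $\mathcal F_t$ for the history through period $t$, and $\|\cdot\|$ for the $\ell_1$ norm. Note that $|r\cdot v|\le\|v\|$ for every $v\in\mathbb R^n$.

### 2.1 Non-Stationary Customer Arrivals

Given $\mathcal F_{t-1}$, the type $J^t$ has an unknown distribution $\mu^t$. The totals $\lambda_j=\sum_{t=1}^T\mu_j^t$ are fixed and known. This covers independent non-stationary arrivals, and also adversarial sequences with the given totals. Arrivals are *stationary* if $\mu^t=\lambda/T$ for all $t$.

### 2.2 Unknown Click-Through Rates

For $\theta\in\Theta^n$, let $f(\theta)$ be the known matrix with entries $f_{ij}(\theta)=f_i(x^{(j)},\theta_i)\in[0,1]$, where $x^{(j)}$ is the feature vector of type $j$. Given the past, a type-$j$ customer who is offered resource $i$ buys with probability $f_{ij}(\theta^*)$. If each resource has its own parameter set $\Theta_i$, everything below holds with $|\Theta|=\max_i|\Theta_i|$.

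### 2.3 An Upper Bound on the Optimal Revenue

For a matrix $p\in[0,1]^{n\times L}$, define

$$
\mathrm{LP}(p)=\max_{s\ge0}\Big\{\sum_{i,j}r_i\lambda_js_{ij}p_{ij}\;:\;\sum_j\lambda_js_{ij}p_{ij}\le c_i\ \ \forall i,\quad\sum_is_{ij}\le1\ \ \forall j\Big\}. \tag{1}
$$

ZQC write the last constraint as an equality. The inequality accounts for rejection, which their model allows and without which the LP can be infeasible.

For each $\theta$, fix an optimal solution $s(\theta)$ of $\mathrm{LP}(f(\theta))$. Put $\mathrm{LP}^*=\mathrm{LP}(f(\theta^*))$.

**Proposition 2.1.** *We have $\mathrm{OPT}\le\mathrm{LP}^*\le T$. If $p\le p'$ entrywise, then every solution feasible for $p'$ is feasible for $p$, and $\mathrm{LP}(p)\le\mathrm{LP}(p')$.*

These facts are standard and are proved in Appendix A.

## 3 Algorithm and Analysis

We describe the algorithm in Section 3.1, state its guarantees in Section 3.2, and outline the proof in Section 3.3. Throughout,

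$$
h=\log(2n|\Theta|T^2),\qquad \Delta=\sqrt{2n|\Theta|Th}.
$$

In particular, $2h\ge1$ and $\Delta\ge1$.

### 3.1 The ULwE Algorithm

> **Algorithm 1 (ULwE, corrected).** Start with $\Omega_i^0=\Theta$ for all $i$, in the protocol $\mathrm{ALG}_{\rm LP}$. In each period $t$:
>
> 1. Select $I^t$ by the current protocol and observe $a^t$.
> 2. If the protocol is $\mathrm{ALG}_{\rm LP}$ and (5) or (6) fails, use $\mathrm{ALG}_{\rm ADV}$ in all later periods.
> 3. Update the confidence set of the offered resource by (3).

Write $\Omega^t=\prod_i\Omega_i^t$. The optimistic purchase probabilities are $\bar f_{ij}^t=\max_{w\in\Omega_i^{t-1}}f_i(x^{(j)},w)$. Let $\tau$ be the last period in which $\mathrm{ALG}_{\rm LP}$ is used. Ties may be broken by any rule that uses only the information available at the time.

**Arm Selection.** Before seeing $J^t$, the protocol $\mathrm{ALG}_{\rm LP}$ computes an optimal solution $\bar s^t$ of $\mathrm{LP}(\bar f^t)$. It offers resource $i$ with probability $\bar s^t_{iJ^t}$.

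The protocol $\mathrm{ALG}_{\rm ADV}$ offers an in-stock resource with the largest score

$$
r_i\big(1-\Psi(N_i^{t-1}/c_i)\big)\bar f^t_{iJ^t},\qquad \Psi(x)=\frac{e^x-1}{e-1}. \tag{2}
$$

It rejects the customer if nothing is in stock.

**Update Confidence Set.** Suppose $I^t=i\neq0$. Before observing $a^t$, choose $\bar\theta^t\in\Omega_i^{t-1}$ attaining $\bar f^t_{iJ^t}$, and put period $t$ in the *group* labeled $(i,\bar\theta^t)$. Let $D$ be the set of periods in this group so far. The new set $\Omega_i^t$ consists of those $w\in\Omega_i^{t-1}$ for which

$$
\Big|\sum_{l\in D}\big(f_i(x^{(J^l)},w)-a^l\big)\Big|\le\sqrt{2|D|h}. \tag{3}
$$

If no $w$ qualifies, the update is skipped. All other confidence sets stay the same.

**Switch State Checking.** Let $q_i^l=\mathbb P(I^l=i\mid\mathcal F_{l-1},J^l)$, so that $q_i^l=\bar s^l_{iJ^l}$ for $l\le\tau$. For $0\le t\le T$, define three vectors in $\mathbb R^n$:

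$$
Y_i^t(\theta)=\sum_{l\le t}s_{iJ^l}(\theta)f_{iJ^l}(\theta),\qquad
Z_i^t(\theta)=\sum_{l\le t}q_i^lf_{iJ^l}(\theta),\qquad
W_i^t=\sum_{l\le t}q_i^l\bar f^l_{iJ^l}. \tag{4}
$$

They measure the benchmark's sales under $\theta$, the algorithm's sales under $\theta$, and the algorithm's optimistic sales. The switching conditions are

$$
\big|r\cdot\big(Y^t(\theta)-Z^t(\theta)\big)\big|\le10\Delta\quad\text{for all }\theta\in\Omega^{t-1}, \tag{5}
$$

$$
\sum_i\big(W_i^t-tc_i/T\big)^+\le\Delta. \tag{6}
$$

**Differences from the Printed Algorithm.** Apart from making rejection explicit, we make three corrections.

1. ZQC discard $\bar\theta^t$ when it disagrees with the data or with another surviving parameter. Rule (3) discards whichever parameters disagree with the data. Its tolerance scales with $\sqrt{|D|}$, as in their appendix, whereas their main text has $\sqrt t$.
2. The tolerance in (5) replaces $\sqrt{32t\log(4|\Theta|ntT)}$.
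3. Condition (6) bounds the total excess. ZQC bound each resource's excess by $\sqrt{2t\log(2ntT)}$.

### 3.2 Performance Guarantees of ULwE

**Theorem 3.1.** *For every arrival process of Section 2.1, Algorithm 1 satisfies*

$$
\mathrm{OPT}\le2\,\mathbb E[\mathrm{ALG}]+23\Delta+6.
$$

*For stationary arrivals it satisfies*

$$
\mathrm{OPT}\le\mathbb E[\mathrm{ALG}]+23\Delta+6.
$$

Since $e^{1/c}\ge1+1/c$, we have $(1+c)(1-e^{-1/c})\ge1$ for every $c>0$. The coefficient in $(*)$ is therefore at least $1+e/(e-1)>2.58$. Because $\Delta=\tilde O(\sqrt{n|\Theta|T})$, Theorem 3.1 gives both bounds of ZQC for all capacities.

**Theorem 3.2.** *The variant of Algorithm 1 in Appendix D satisfies the same stationary bound. For every arrival process of Section 2.1, it satisfies*

$$
\mathrm{OPT}\le\frac{e}{e-1}\,\mathbb E[\mathrm{ALG}]+37\Delta+6.
$$

### 3.3 Proof Sketch of Theorem 3.1

Appendix B defines an event $\mathcal E$ of probability at least $1-6/T$. On this event the true parameter survives, and the optimistic sales $W^t$ stay within $4\Delta$ of the purchases $N^t$. This holds under both protocols, so learning is analyzed only once. Two propositions then give the theorem.

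**Proposition 3.3.** *If arrivals are stationary, then $\tau=T$ on $\mathcal E$.*

**Proposition 3.4.** *For every arrival process, on $\mathcal E$,*

$$
\mathrm{LP}^*\le\big(1+\mathbf 1\{\tau<T\}\big)\,\mathrm{ALG}+23\Delta. \tag{7}
$$

Before the switch, condition (5) bounds the benchmark's revenue by the algorithm's optimistic revenue. After the switch, rule (2) gives the same bound, except for a share of each resource equal to the fraction that the algorithm eventually sells. These shares are worth about $\mathrm{ALG}$ in total. The optimistic revenues of the two phases also add up to about $\mathrm{ALG}$, which gives the factor $2$.

## 4 Numerical Examples

The following instances show that each correction is needed. They are not used in the proofs. In each one, $T$ is large.

### 4.1 The Removal Rule

The printed rule discards $\bar\theta^t$ if its cumulative predictions on $D$ differ from those of another surviving parameter by more than $\sqrt{t\log(2ntT)}$.

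Take one customer type, $n=2$, $c_1=c_2=T$, $r=(1,1/4)$ and $\Theta=\{0,1\}$. Let $f_1(x,w)=w$, $f_2\equiv1$ and $\theta_1^*=1$. Then $\mathrm{OPT}=T$.

While $1\in\Omega_1^{t-1}$ and $t\le T/2$, either protocol offers resource 1 with $\bar\theta^t=1$. The cumulative predictions of the two parameters differ by $t$. So the true parameter is discarded once $t>\log(4tT)$, and from then on either protocol offers resource 2. Hence $\mathrm{ALG}\le T/4+O(\log T)$. The coefficient in $(*)$ tends to $1+e/(e-1)<4$, so both guarantees fail, whichever switching conditions are used.

### 4.2 The Revenue Tolerance

Run Algorithm 1 with the printed tolerance in (5). Take one type, $n=200$, all capacities $T$, and $\Theta=\{0,1\}$. Resources 1 and 2 sell with certainty and have revenues $1/2$ and $1/4$. The other 198 resources have $r_i=1$, $f_i(x,w)=w$ and $\theta_i^*=0$. Then $\mathrm{OPT}=T/2$.

Each of these 198 resources keeps the parameter $1$ until it has been offered more than $2h$ times. So for $t\le396h$, the LP protocol offers only these resources, and the left side of (5) at $\theta^*$ is $t/2$. The printed tolerance is at most $8\sqrt{th}$, so the algorithm switches by period $257h$.

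After the switch, resource 1 is never offered once $N_1^{t-1}\ge0.9T$. Its score is then below $0.08$, while the score of resource 2 exceeds $0.22$. The regret is therefore at least $T/40-1$, although arrivals are stationary.

### 4.3 The Capacity Tolerance

Run Algorithm 1 with the printed version of (6). Let $|\Theta|=1$, $T=16m^2$, $n=16m$ and $c_i=m$. All revenues and purchase probabilities equal $1$. Four types arrive in consecutive blocks of length $T/4$, so $\mathrm{OPT}=T$.

ZQC leave the choice among optimal LP solutions open. During block $j$, choose one that spreads type $j$ uniformly over the first $4m$ resources. The left side of (5) is zero and $W_i^t\le t/(4m)\le\sqrt t$, so no switch occurs. Yet $\mathrm{ALG}\le T/4$ and $\sqrt{nT}=2T^{3/4}$, which contradicts $(*)$.

## 5 Conclusion

Once its tests are corrected, both guarantees of ULwE follow from inequality (7). The proof uses the penalty only through $0\le\Psi(x)\le x$, so it also covers plain greedy selection after the switch. The exponential form is needed only for the ratio $1-1/e$. As in ZQC, condition (5) ranges over all surviving parameter vectors, and we have not addressed the cost of checking it.

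## References

Agrawal, S. and Devanur, N. R. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

Badanidiyuru, A., Langford, J., and Slivkins, A. Resourceful contextual bandits. *COLT*, 2014.

Balseiro, S., Lu, H., and Mirrokni, V. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 71(1), 2023.

Bubeck, S. and Slivkins, A. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

Buchbinder, N., Jain, K., and Naor, J. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

Cheung, W. C., Ma, W., Simchi-Levi, D., and Wang, X. Inventory balancing with online learning. *Management Science*, 68(3), 2022.

Choo, D., Gouleakis, T., Ling, C. K., and Bhattacharyya, A. Online bipartite matching with imperfect advice. arXiv:2405.09784, 2024.

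Feng, Y., Jiang, J., and Wang, Y. Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114, 2026.

Golrezaei, N., Nazerzadeh, H., and Rusmevichientong, P. Real-time optimization of personalized assortments. *Management Science*, 60(6), 2014.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Lehmann, B., Lehmann, D., and Nisan, N. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2), 2006.

Mehta, A., Saberi, A., Vazirani, U., and Vazirani, V. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

Zhang, X., Qin, H., and Chou, M. C. Online resource allocation with non-stationary customers. *ICML*, PMLR 235:59700–59730, 2024. Our comments refer to the version arXiv:2401.16945.

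## A Appendix: Proof of the Upper Bound on the Optimal Revenue

*Proof of Proposition 2.1.* Fix a policy. Let $\lambda_js_{ij}$ be the expected number of type-$j$ customers who are offered resource $i$ while it is in stock, with $s_{ij}=0$ if $\lambda_j=0$. Then $\sum_is_{ij}\le1$. The expected number of paid sales of resource $i$ is $\sum_j\lambda_js_{ij}f_{ij}(\theta^*)$, and this is at most $c_i$. So $s$ is feasible, and its objective value is the policy's expected revenue. Also $\mathrm{LP}^*\le\sum_j\lambda_j=T$.

Now let $p\le p'$. Lowering $p'$ to $p$ only relaxes the capacity constraints. If $s$ is feasible for $p$, then $s_{ij}p_{ij}/p'_{ij}$, with $0/0=0$, is feasible for $p'$ and has the same value. ∎

## B Appendix: Technical Lemmas

We use the inequality of Hoeffding (1963) and Azuma (1967) in the following form. If $\xi_1,\dots,\xi_m\in[-1,1]$ are adapted to a filtration $(\mathcal G_k)$, then for every $\epsilon>0$,

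$$
\mathbb P\Big[\sum_{k\le m}\big(\xi_k-\mathbb E[\xi_k\mid\mathcal G_{k-1}]\big)>\epsilon\Big]\le e^{-\epsilon^2/(2m)}.
$$

Define $\widehat Z(\theta)$ and $\widehat W$ by replacing $q_i^l$ with $\mathbf 1\{I^l=i\}$ in (4). Each process $X\in\{Y(\theta),Z(\theta),W,\widehat Z(\theta),\widehat W\}$ has nonnegative increments of norm at most $1$. Its compensator is

$$
\widetilde X^t=\sum_{l\le t}\mathbb E[X^l-X^{l-1}\mid\mathcal F_{l-1}].
$$

By the definition of $q^l$, the processes $Z(\theta)$ and $\widehat Z(\theta)$ have the same compensator, and so do $W$ and $\widehat W$.

Let $\mathcal E$ be the event that both of the following hold:

- **(E1)** each $\theta_i^*$ satisfies (3) whenever resource $i$ is offered;
- **(E2)** $\|X^t-\widetilde X^t\|\le\Delta$ for all five processes, all $\theta\in\Theta^n$ and all $t\le T$.

On $\mathcal E$ no update is skipped, and for every $t$ we have $\theta^*\in\Omega^{t-1}$ and $f(\theta^*)\le\bar f^t$.

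**Lemma B.1.** $\mathbb P[\mathcal E]\ge1-6/T$.

*Proof.* Fix a group label $(i,w)$. Whether period $l$ joins this group is decided before $a^l$ is drawn. So the successive terms $f_{iJ^l}(\theta^*)-a^l$ of the group, padded with zeros, are martingale differences in $[-1,1]$. The sum of the first $m$ exceeds $\sqrt{2mh}$ in absolute value with probability at most $2e^{-h}$. There are $n|\Theta|$ labels and $T$ values of $m$, so (E1) fails with probability at most $2n|\Theta|Te^{-h}=1/T$.

For (E2), use $\|v\|=\max_{\sigma\in\{\pm1\}^n}\sigma\cdot v$. The increments of $\sigma\cdot X$ lie in $[-1,1]$, so

$$
\mathbb P\big[\sigma\cdot(X^t-\widetilde X^t)>\Delta\big]\le e^{-\Delta^2/(2T)}\le e^{-nh}.
$$

A union bound shows that (E2) fails with probability at most $5T(2|\Theta|)^ne^{-nh}=5T(nT^2)^{-n}\le5/T$. ∎

**Lemma B.2.** *On $\mathcal E$, for every $t\in[T]$ and $\theta\in\Omega^{t-1}$,*

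$$
\|W^t-N^t\|\le4\Delta\qquad\text{and}\qquad\|Z^t(\theta)-N^t\|\le4\Delta.
$$

*Proof.* Let $D$ be a nonempty group at time $t$, with label $(i,\bar w)$. Both $\bar w$ and $\theta_i$ were in the confidence set at the start of the last period of $D$. So both satisfy (3) on $D$ with its last period removed. Restoring that period gives, for $w\in\{\bar w,\theta_i\}$,

$$
\Big|\sum_{l\in D}\big(f_i(x^{(J^l)},w)-a^l\big)\Big|\le\sqrt{2|D|h}+1\le2\sqrt{2|D|h}. \tag{8}
$$

There are at most $n|\Theta|$ groups, of total size at most $T$. By the Cauchy–Schwarz inequality, the right sides of (8) sum to at most $2\Delta$.

Taking $w=\bar w$ in every group gives $\|\widehat W^t-N^t\|\le2\Delta$. Taking $w=\theta_i$ gives $\|\widehat Z^t(\theta)-N^t\|\le2\Delta$. By (E2), two processes with the same compensator are within $2\Delta$ of each other, so removing the hats costs at most $2\Delta$. ∎

## C Appendix: Omitted Proofs from Section 3

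### C.1 Proof under Stationary Arrivals

*Proof of Proposition 3.3.* It suffices to show that on $\mathcal E$ both conditions hold at every $t\le\tau$.

Since $\mu^l=\lambda/T$ and $\bar s^l$ is feasible for $\bar f^l$, we have $\widetilde W_i^t\le tc_i/T$. So (6) follows from (E2).

Let $\theta\in\Omega^{t-1}$. For $l\le t$ we have $f(\theta)\le\bar f^l$, so Proposition 2.1 gives

$$
\sum_{i,j}r_i\lambda_j\bar s^l_{ij}f_{ij}(\theta)\le\mathrm{LP}(f(\theta))\le\mathrm{LP}(\bar f^l).
$$

Dividing by $T$ and summing over $l\le t$ gives $r\cdot\widetilde Z^t(\theta)\le r\cdot\widetilde Y^t(\theta)\le r\cdot\widetilde W^t$. By (E2) and then Lemma B.2,

$$
r\cdot Z^t(\theta)-2\Delta\le r\cdot Y^t(\theta)\le r\cdot W^t+2\Delta\le r\cdot Z^t(\theta)+10\Delta.
$$

This proves (5). ∎

### C.2 Proofs under Nonstationary Arrivals

*Proof of Proposition 3.4.* Work on $\mathcal E$ and write $Y=Y(\theta^*)$. Since $\sum_t\mu^t=\lambda$, we have $\widetilde Y_i^T=\sum_j\lambda_js_{ij}(\theta^*)f_{ij}(\theta^*)$. Hence $\widetilde Y_i^T\le c_i$, and by (E2),

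$$
\mathrm{LP}^*=r\cdot\widetilde Y^T\le r\cdot Y^T+\Delta. \tag{9}
$$

*Before the switch.* Conditions (5) and (6) held in period $\tau-1$; if $\tau=1$, the sums are empty. One more period increases either left side by at most $1\le\Delta$. Since $Z^\tau(\theta^*)\le W^\tau$ coordinatewise, (5) gives

$$
r\cdot Y^\tau\le r\cdot W^\tau+11\Delta. \tag{10}
$$

Likewise, (6) and Lemma B.2 give

$$
\sum_i\big(N_i^\tau-\tau c_i/T\big)^+\le6\Delta. \tag{11}
$$

*After the switch.* Let $\rho_i=\min\{N_i^T/c_i,1\}$ be the fraction of resource $i$ that is eventually sold. For every $t>\tau$ and every $i$,

$$
r_i(1-\rho_i)f_{iJ^t}(\theta^*)\le r\cdot(W^t-W^{t-1}).
$$

Indeed, if $i$ is sold out, the left side is zero. Otherwise, convexity gives $\Psi(N_i^{t-1}/c_i)\le N_i^{t-1}/c_i\le\rho_i$, so the left side is at most the score (2) of $i$. This is at most the score of $I^t$, which is at most $r_{I^t}\bar f^t_{I^tJ^t}$, the right side.

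Multiply by the weights $s_{iJ^t}(\theta^*)$, whose sum over $i$ is at most $1$, and sum over $i$ and $t>\tau$:

$$
r\cdot(Y^T-Y^\tau)\le r\cdot(W^T-W^\tau)+\sum_ir_i\rho_i\,(Y_i^T-Y_i^\tau).
$$

The last sum vanishes if $\tau=T$. In any case, (E2) and $\widetilde Y_i^T\le c_i$ bound it by $\sum_ir_i\rho_ic_i+\Delta=\mathrm{ALG}+\Delta$. Combining this with (9) and (10), we get

$$
\mathrm{LP}^*\le r\cdot W^T+\mathbf 1\{\tau<T\}\,\mathrm{ALG}+13\Delta. \tag{12}
$$

*From optimistic to actual revenue.* By (11), at most $6\Delta$ purchases exceed capacity up to period $\tau$. None do afterwards, because only in-stock resources are offered. Therefore

$$
r\cdot N^T\le\mathrm{ALG}+6\Delta. \tag{13}
$$

Lemma B.2 now gives $r\cdot W^T\le\mathrm{ALG}+10\Delta$. Substituting this into (12) proves (7). ∎

*Proof of Theorem 3.1.* Outside $\mathcal E$ we have $\mathrm{LP}^*\le T$. So Proposition 3.4 gives, on every sample path,

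$$
\mathrm{OPT}\le\mathrm{LP}^*\le2\,\mathrm{ALG}+23\Delta+T\,\mathbf 1_{\mathcal E^c}.
$$

For stationary arrivals, Proposition 3.3 replaces the coefficient $2$ by $1$. Take expectations and apply Lemma B.1. ∎

## D Appendix: The Competitive Ratio $1-1/e$

Let $y_i(\theta)=\sum_j\lambda_js_{ij}(\theta)f_{ij}(\theta)$. The variant makes two changes to Algorithm 1.

1. It also switches if $\|Y^t(\theta)-t\,y(\theta)/T\|>\Delta$ for some $\theta\in\Omega^{t-1}$.
2. After the switch, it balances the remaining capacities $b_i=(c_i-N_i^\tau)^+$. That is, it replaces $N_i^{t-1}/c_i$ in (2) by $(N_i^{t-1}-N_i^\tau)/b_i$.

*Proof of Theorem 3.2.* Lemmas B.1 and B.2 do not depend on the selection rule. The proofs of (9), (10), (11) and (13) are also unchanged. Work on $\mathcal E$.

Under stationary arrivals $\widetilde Y^t(\theta)=t\,y(\theta)/T$, so by (E2) the new condition never triggers a switch. Thus $\tau=T$, and the stationary bound follows as before.

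For general arrivals, put $y=y(\theta^*)$ and $d=Y^T(\theta^*)-Y^\tau(\theta^*)$. The new test was passed in period $\tau-1$, and $\|y\|\le T$, so $\|Y^\tau(\theta^*)-\tau y/T\|\le\Delta+2\le3\Delta$. Together with (E2), this gives $\|d-(1-\tau/T)y\|\le4\Delta$. Since $y_i\le c_i$, (11) yields

$$
\sum_i(d_i-b_i)^+\le\sum_i\big(d_i-(1-\tau/T)c_i\big)^++\sum_i\big(N_i^\tau-\tau c_i/T\big)^+\le10\Delta.
$$

Let $m_i=N_i^T-N_i^\tau\le b_i$ and $\rho_i=\Psi(m_i/b_i)$, with $\rho_i=1$ if $b_i=0$. For $t>\tau$, write the score of the offered resource as $g^tv^t$. Here $v^t=\bar f^t_{I^tJ^t}$, and $g^t\in[0,1]$ is the discounted revenue. Both are zero after a rejection.

Since $\Psi$ is increasing and $\Psi(1)=1$, we have $r_i(1-\rho_i)f_{iJ^t}(\theta^*)\le g^tv^t$ for every $i$. Summing with the weights $s_{iJ^t}(\theta^*)$ gives

$$
r\cdot d\le\sum_{t>\tau}g^tv^t+\sum_ir_i\rho_ib_i+10\Delta.
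$$

We next replace $v^t$ by $a^t$. Fix a group $D$ at time $T$. Along $D\cap(\tau,T]$, the weights $g^t$ are nonincreasing. The partial sums of $v^t-a^t$ along this set are differences of two sums of the form (8), so they are at most $4\sqrt{2|D|h}$ in absolute value. Summation by parts within each group, followed by the Cauchy–Schwarz inequality over groups, gives

$$
\sum_{t>\tau}g^tv^t\le\sum_{t>\tau}g^ta^t+4\Delta=\sum_ir_i\sum_{k=0}^{m_i-1}\big(1-\Psi(k/b_i)\big)+4\Delta.
$$

Now use the identity $1-\Psi+\Psi'=\gamma$, where $\gamma=e/(e-1)$, which underlies the analysis of Buchbinder et al. (2007). For $m_i\ge1$,

$$
\sum_{k=0}^{m_i-1}\big(1-\Psi(k/b_i)\big)+\rho_ib_i\le1+b_i\int_0^{m_i/b_i}\big(1-\Psi(x)+\Psi'(x)\big)\,dx=1+\gamma m_i.
$$

For $m_i=0$ the left side is zero. At most $\min\{n,T\}\le\Delta$ resources have $m_i\ge1$, so $r\cdot d\le\gamma\,r\cdot m+15\Delta$.

For the first phase, (10), Lemma B.2 and (13) give

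$$
r\cdot Y^\tau(\theta^*)\le r\cdot N^\tau+15\Delta\le\mathrm{ALG}-r\cdot m+21\Delta.
$$

Add the bounds for the two phases, and use (9) and $r\cdot m\le\mathrm{ALG}$. This gives $\mathrm{LP}^*\le\gamma\,\mathrm{ALG}+37\Delta$ on $\mathcal E$. Taking expectations as in Theorem 3.1 completes the proof. ∎
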